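# Blockwise Backtracking Can Make Saddle Points Attracting: Inconsistency from Random Starts in Reduced Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Varying-coefficient models with shared principal component functions are fitted by alternating between two blocks of parameters, each with its own backtracking line search. He et al. (2017) asked how to connect the output of this algorithm with their statistical theory. We show that, under their assumptions, random initialization cannot do so. For every initial trial step, every shrinkage factor and all Armijo constants below $1/2$, we construct nondegenerate saddle points that attract all but an exponentially small (in the dimension) fraction of nearby starting points. They also hold for exponentially many iterations a run that starts there and receives Gaussian noise. Both properties survive small perturbations of the objective. For Armijo constants at most $1/4$ and any $\delta>0$, we then construct a correctly specified model whose least squares criterion asymptotically has no spurious local minimum. Along a set of sample sizes of positive lower density, the randomly started algorithm converges to a saddle point far from the truth with limiting probability at least $1-\delta$. For the unpenalized criterion, nonincreasing step-sizes with a generic initial value restore almost sure saddle avoidance.

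**Keywords:** Block coordinate descent; Line search; Polynomial splines; Strict saddle

**Short title:** Attracting Saddle Points

## 1 Introduction

The effect of a gene on a phenotype may change with the environment. With $q$ phenotypes $\mathbf Y_i$, $p+1$ covariates $\mathbf X_i$ and an environmental variable $T_i$, there are $q(p+1)$ effect curves to estimate. He et al. (2017) reduced this number through the model

$$\mathbf Y_i=\{\mathbf D^1\beta_1(T_i)+\cdots+\mathbf D^r\beta_r(T_i)\}\mathbf X_i+\mathbf E_i,\qquad i=1,\dots,n, \tag{1}$$

in which all curves are combinations of $r$ unknown orthonormal functions. Their Algorithm I alternates between the loadings and the spline coefficients of these functions, and chooses each step-size by backtracking. They proved that its accumulation points are critical, and that some local minimizer of their criterion has the oracle convergence rate. Their Remark 1 leaves open how to join the two results.

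There is a standard plan for such problems. One shows that every critical point other than the desired one has a direction of negative curvature. One then argues that a randomly started descent method does not converge to such a point. The second step is known for gradient descent and block coordinate descent with small fixed step-sizes (Lee et al., 2016, 2019; Song et al., 2017). It is also known, under suitable conditions, for alternating minimization (Li et al., 2019) and damped proximal methods (Davis and Drusvyatskiy, 2022). With added noise and fixed step-sizes, the time needed to leave a saddle depends only polylogarithmically on the dimension (Lu et al., 2019; Jin et al., 2021).

We prove that the second step fails when each of two blocks runs its own backtracking search, and that failure can be the typical outcome. Theorem 1 treats smooth objectives and Armijo constants below $1/2$. It gives saddle points, with condition number bounded independently of the dimension, that attract nearly all of a neighborhood. Theorem 2 produces the same behavior for Algorithm I, with Armijo constants at most $1/4$ and a globally random start, in a constructed instance of (1) along a subsequence of sample sizes. Theorem 3 gives a remedy for the unpenalized criterion with a full-rank design.

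The mechanism needs more than one block. On a quadratic, a full gradient step expands a direction of negative curvature whatever its size. Steps in different blocks do not commute, and a periodic sequence of them can contract every direction of a saddle. We let a strongly convex part of the objective dominate the line searches, so that they select such a sequence. Stabilization by switching is a classical idea in control (Liberzon, 2003), and the two-step zigzag of steepest descent goes back to Akaike (1959). Here the stabilizing sequence is produced by the descent test itself.

The closest work is Muşat and Boumal (2025), who take up a question of Lee et al. (2016) about line searches. They prove saddle avoidance for single-block gradient descent when the step-size is not allowed to increase near critical points. Our remedy adapts theirs. They also give an example in which one special step-size maps an open set exactly onto a saddle. A recent preprint (arXiv:2612.49702) finds an open set of starts from which a sparse optimization method converges to a saddle where strict complementarity fails. Both examples depend on an exact equality, whereas ours persist under perturbation. Du et al. (2017) obtain exponential delays from a long chain of saddles, and noise removes those delays. Our results do not concern single-block line searches.

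Section 2 recalls the estimator and states the results. Section 3 illustrates the mechanism, and Section 4 concludes. Proofs are in the Appendices.

## 2 Method

### 2.1 Penalized Least Squares

Let $\mathbf b(t)\in\mathbb R^K$ be an $L_2[0,1]$-orthonormal basis of the splines of a fixed order $m\ge2$ with equally spaced knots. Approximate $(\beta_1,\dots,\beta_r)^{\rm T}$ by $\mathbf A^{\rm T}\mathbf b$, where $\mathbf A$ belongs to the Stiefel manifold $\mathrm{St}(r,K)$ of $K\times r$ orthonormal matrices. Stack the loadings in $\mathbf D\in\mathbb R^{q(p+1)\times r}$, with block $\mathbf D_j$ for covariate $j$. The criterion is $H+G$, where

$$H(\mathbf D,\mathbf A)=\sum_{i=1}^n\|\mathbf Y_i-(\mathbf X_i^{\rm T}\otimes\mathbf I_q)\mathbf D\mathbf A^{\rm T}\mathbf b(T_i)\|^2,\qquad G(\mathbf D)=n\sum_{j=0}^pp_\lambda(\|\mathbf D_j\|_F). \tag{2}$$

Here $p_\lambda$ is the SCAD penalty (Fan and Li, 2001). We use only that it is continuous, nonnegative, of size $O(\lambda^2)$, and constant on $[3.7\lambda,\infty)$.

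### 2.2 Computational Algorithm

Let $f$ be a smooth function of two blocks of variables. An iteration of *two-block backtracking* updates block 1 and then block 2. To update block $b$, it computes the block gradient $\mathbf g_b$ and tries the moves $-\tau\mathbf g_b$ for $\tau=\bar\tau,\bar\tau\gamma,\bar\tau\gamma^2,\dots$. It accepts the first trial point $\mathbf z^+$ with

$$f(\mathbf z^+)\le f(\mathbf z)-\epsilon_b\tau\|\mathbf g_b\|^2. \tag{3}$$

We call $\gamma$ the shrinkage factor and $\epsilon_1,\epsilon_2$ the Armijo constants.

Algorithm I of He et al. is this method for (2), with $\bar\tau=\gamma=1/2$ and two adaptations.

- The trial point $\mathbf D^+$ minimizes $\tau G(\cdot)+\frac12\|\cdot-(\mathbf D-\tau\nabla_{\mathbf D}H)\|_F^2$. It is accepted if $H+G$ falls by at least $\epsilon_1\|\mathbf D^+-\mathbf D\|_F^2/\tau$. We take this minimization, their equation (16), as the definition of the proximal step, with ties broken arbitrarily.
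- The trial point $\mathbf A^+$ is the Q factor, with the positive diagonal convention, of $\mathbf A-\tau\mathbf g_2$. Here $\mathbf g_2$ is the projection of $\nabla_{\mathbf A}H$ on the tangent space. It is accepted if (3) holds.

We let the algorithm run without a stopping rule.

### 2.3 Convergence Analysis of the Algorithm

**Definition 1** *A critical point near which the objective is $C^2$ is a strict saddle if the Hessian there has a negative eigenvalue. It is nondegenerate if the Hessian is nonsingular.*

From now on, $\|\cdot\|$ for a matrix is the operator norm.

**Theorem 1** *Let $\bar\tau>0$, $\gamma\in(0,1)$ and $\epsilon_1,\epsilon_2\in(0,1/2)$. There are constants $c,C,\eta>0$ and a nonsingular symmetric two-block matrix $\mathbf B$, with positive definite diagonal blocks and one negative eigenvalue, such that the following holds for every $N\ge1$. Let $\mathbf B^{\oplus N}$ be the direct sum of $N$ copies of $\mathbf B$. Let $f$ be any $C^2$ function with*

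$$\nabla f(\mathbf 0)=\mathbf 0,\qquad \|\nabla^2f(\mathbf z)-\mathbf B^{\oplus N}\|\le\eta\quad\text{for }\|\mathbf z\|\le\varrho,$$

*and let $0<\sigma\le c\varrho$.*

*i. If the starting point is uniform on the sphere of radius $\sigma$ about $\mathbf 0$, then two-block backtracking converges linearly to the strict saddle $\mathbf 0$ with probability at least $1-Ce^{-cN}$.*

*ii. Suppose that the method starts at $\mathbf 0$, and that an independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I/N)$ vector is added to the current point before every iteration. Then, with probability at least $1-Ce^{-cN}$, the first $e^{cN}$ iterates all have norm at most $C\sigma$.*

The dimension is a fixed multiple of $N$. A fixed fraction of the Hessian eigenvalues are negative and bounded away from zero. The exponential order in part (i) cannot be improved. Indeed, $f<f(\mathbf 0)$ on a spherical cap of fixed angular radius, and no descent method converges to $\mathbf 0$ from that cap.

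**Remark 1** *The tolerance $\eta$ does not depend on $N$, so a small generic perturbation of the objective does not help. The proof also allows every trial step to be multiplied by an arbitrary factor in $[1-\eta,1+\eta]$, since this is an error of the same order.*

### 2.4 Asymptotic Analysis

When $p$, $q$ and $r$ are fixed and all covariates are relevant, the conditions of He et al. are as follows.

(C1) $T$ has a continuous positive density on $[0,1]$.

(C2) $\mathbf X$ is bounded, and the eigenvalues of $\mathbb E(\mathbf X\mathbf X^{\rm T}\mid T=t)$ are bounded away from zero and infinity.

(C3) The errors are independent, identically distributed and sub-Gaussian.

(C4) The true loadings are bounded.

(C5) The true principal component functions are Hölder smooth of some order in $(1/2,m-1/2]$.

Their Theorem 2 also requires $K\to\infty$ and $K\log K/n\to0$, and that $\lambda\to0$ sufficiently slowly. The next theorem covers all such choices.

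We take $q=r=1$ and $\mathbf X=(1,X_1,X_2)^{\rm T}$, so that $\mathbf D\in\mathbb R^3$ and $\mathbf A$ is a unit vector. Write $\mathbf F_0$ for the vector of true coefficient functions and $\mathbf F^{(k)}=\mathbf D^{(k)}\mathbf A^{(k)\rm T}\mathbf b$ for the $k$-th iterate. A *random start* draws $\mathbf D^{(0)}$ from a fixed density on $\mathbb R^3$, such as the standard normal, and $\mathbf A^{(0)}$ uniformly from the sphere, independently of the data.

**Theorem 2** *Fix $\epsilon_1,\epsilon_2\in(0,1/4]$, the density of $\mathbf D^{(0)}$, and $\delta>0$. There are a model (1) satisfying (C1)–(C5), with three relevant covariates and standard normal errors, and a set $\mathcal S$ of sample sizes of positive lower density, with the following properties. Let $n\to\infty$ in $\mathcal S$, with $K\to\infty$, $K\log K/n\to0$ and $0\le\lambda\to0$.*

*i. With probability tending to one, every critical point of $H$ is a strict saddle or a global minimizer. The global minimizer estimates $\mathbf F_0$ with squared $L_2$ error $O_p(K/n+K^{-2m})$.*

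*ii. With probability at least $1-\delta-o(1)$, Algorithm I from a random start converges linearly to a nondegenerate strict saddle of $H+G$, and*

$$\|\mathbf F^{(k)}-\mathbf F_0\|_{L_2}^2\ge\tfrac12\|\mathbf F_0\|_{L_2}^2\qquad\text{for every }k\ge1. \tag{4}$$

Thus the assumptions of He et al. imply neither convergence of Algorithm I to a local minimizer nor consistency of its output. By (4), no stopping rule helps. Since $\delta$ is arbitrary, no fixed number of restarts gives a general guarantee either.

**Remark 2** *The set $\mathcal S$ appears because $H$ is a sum over observations while the trial steps are powers of two. The effective grid of steps therefore depends on the fractional part of $\log_2n$. The model does not change with $n$, but its constants in (C1)–(C5) depend on $\delta$.*

### 2.5 Nonincreasing Step-Sizes

Let Algorithm II be Algorithm I with one change: each search begins at the step last accepted in the same block. The first searches begin at $\bar\tau_1$ and $\bar\tau_2$.

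**Theorem 3** *Let $\lambda=0$ and $\epsilon_1,\epsilon_2\in(0,1)$, with $p,q,r,K$ arbitrary. Assume that the vectors $\mathbf b(T_i)\otimes\mathbf X_i$ span $\mathbb R^{K(p+1)}$. For all but countably many $\bar\tau_1>0$, every $\bar\tau_2>0$ and almost every starting point, Algorithm II converges to a critical point of $H$ with positive semidefinite Hessian.*

Combining this with Theorem 2(i) gives the following.

**Corollary 1** *In the setting of Theorem 2 with $\lambda=0$, draw $\bar\tau_1$ independently from a continuous distribution. Then Algorithm II from a random start converges to a global minimizer with probability tending to one.*

## 3 A Five-Dimensional Example

Consider the quadratic with Hessian $\mathbf B_1\oplus\mathbf B_2$, where

$$\mathbf B_1=\begin{pmatrix}13/9&2/3&1/2\\2/3&1&0\\1/2&0&9/4\end{pmatrix},\qquad \mathbf B_2=\begin{pmatrix}7&3\\3&1\end{pmatrix}. \tag{5}$$

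In each summand, the first coordinate belongs to block 1 and the others to block 2. The matrix $\mathbf B_1$ is positive definite and $\det\mathbf B_2=-2$. Table 1 follows the gradient of each summand through two iterations.

**Table 1:** Gradients under four prescribed steps. The curvature is that of $\mathbf B_1$ along the search direction.

| Block | Step | Curvature | Gradient for $\mathbf B_1$ | Gradient for $\mathbf B_2$ |
|---|---|---|---|---|
| start | | | $(54,0,-45)$ | $(1,0)$ |
| 1 | $1$ | $13/9$ | $(-24,-36,-72)$ | $(-6,-3)$ |
| 2 | $1/2$ | $2$ | $(6,-18,9)$ | $(-3/2,-3/2)$ |
| 1 | $1$ | $13/9$ | $(-8/3,-22,6)$ | $(9,3)$ |
| 2 | $1$ | $113/104$ | $(9,0,-15/2)$ | $(0,0)$ |

A step passes (3) exactly when its product with the curvature is at most $2(1-\epsilon_b)$. For $\epsilon_b\le1/4$, each step in the table is the largest power of two that passes for $\mathbf B_1$. These steps divide the gradient of $\mathbf B_1$ by six and annihilate that of $\mathbf B_2$. Near this orbit the convex summand keeps control of the searches, and the negative curvature is never used.

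## 4 Conclusion

Absence of spurious local minima, together with random initialization, does not justify an alternating algorithm with restarted line searches. The step-size rule can decide whether the computed estimator is consistent. Our examples are constructed, and they do not show how often the problem occurs with real data. Theorem 3 does not cover $\lambda>0$, because thresholding can map sets of positive measure into null sets. Extending it to that case remains open.

## Appendix A: Proof of Theorem 1

Let $\mathbf P_b$ be the projection on block $b$, and put $\theta_b=2(1-\epsilon_b)\in(1,2)$. For a quadratic with Hessian $\mathbf B$ and gradient $\mathbf g=\mathbf B\mathbf z$, a step $\tau$ in block $b$ maps $\mathbf g$ to $\mathbf g-\tau\mathbf B\mathbf P_b\mathbf g$. The left side of (3) minus the right side is

$$\tfrac12\tau\|\mathbf P_b\mathbf g\|^2(\tau\rho_b-\theta_b),\qquad \rho_b=\frac{\mathbf g^{\rm T}\mathbf P_b\mathbf B\mathbf P_b\mathbf g}{\|\mathbf P_b\mathbf g\|^2}. \tag{A.1}$$

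The *cycle* is the sequence of steps $1,\gamma,1,1$ in blocks $1,2,1,2$.

For $c_1,c_2\in(0,1)$, put

$$\omega=\gamma^{-1}+c_2^2,\qquad h=1-c_2^2,\qquad \mu=(1-\gamma)c_1^2h,\qquad c_3=3/\sqrt{2-2\gamma}.$$

With the first coordinate in block 1 and the others in block 2, define

$$\mathbf B_1=\begin{pmatrix}1+c_1^2&c_1&c_2\\c_1&1&0\\c_2&0&\omega\end{pmatrix},\quad \mathbf B_2=\begin{pmatrix}c_3^2-2&c_3\\c_3&1\end{pmatrix},\quad \mathbf B_3=\begin{pmatrix}1&c_2\\c_2&\omega\end{pmatrix}.$$

The matrices $\mathbf B_1$ and $\mathbf B_3$ are positive definite, and $\det\mathbf B_2=-2$. Example (5) is the case $\gamma=1/2$, $c_1=2/3$, $c_2=1/2$, for which $\mu=1/6$.

**Lemma A.1** *The linear map given by the cycle has eigenvalues $\mu,0,0$ for $\mathbf B_1$. It is nilpotent for $\mathbf B_2$ and zero for $\mathbf B_3$.*

*Proof.* For $\mathbf B_1$, direct substitution gives the successive gradients

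$$\begin{aligned}\mathbf g^0&=(h,\ 0,\ (1-\omega)c_2),\\ \mathbf g^1&=(-c_1^2h,\ -c_1h,\ -c_2/\gamma),\\ \mathbf g^2&=(c_2^2-\mu,\ -\mu/c_1,\ c_2^3),\\ \mathbf g^3&=(-c_1^2(c_2^2-\mu),\ -\mu/c_1-c_1(c_2^2-\mu),\ c_2\mu),\\ \mathbf g^4&=\mu\mathbf g^0.\end{aligned} \tag{A.2}$$

Likewise,

$$(0,0,1)\to(0,0,1)\to-\gamma c_2(1,0,c_2)\to\gamma c_1c_2(c_1,1,0)\to\mathbf 0.$$

A unit step in block 2 makes the second gradient coordinate zero. Hence the range of the cycle lies in the plane $V$ spanned by $\mathbf g^0$ and $(0,0,1)$, and the eigenvalues are as stated.

For $\mathbf B_2$, a unit step in block 2 again makes the second coordinate zero, and

$$(1,0)\to(3-c_3^2,-c_3)\to(-\tfrac32,-(1-\gamma)c_3)\to(\tfrac32(c_3^2-3),(\tfrac12+\gamma)c_3)\to\mathbf 0.$$

For $\mathbf B_3$, a unit step in block 1 from the point $(x,y)$ leaves the gradient $(0,y/\gamma)$. A following step $\tau$ in block 2 multiplies $y$ by $1-\tau/\gamma$. So the first three steps of the cycle end at the origin. $\square$

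For the next lemma, fix a compact set $\mathcal I\subset(0,\infty)$ on which $|(1-x)(1-\gamma x)|<\mu$. Call $\mathbf B$ *admissible* if it is a direct sum of

- at least one copy of $\mathbf B_1$;
- any number of copies of $\mathbf B_2$ and $\mathbf B_3$;
- possibly an identity matrix in block 1;
- a symmetric matrix in block 2 with spectrum in $\mathcal I$.

Let $E$ be the $\mu$-eigenspace of the cycle acting on $\mathbf z$, and let $F$ be its invariant complement. By Lemma A.1, there is a Euclidean norm $|\cdot|$ in which $E\perp F$ and the cycle contracts $F$ by a factor $\mu'<\mu$. Since it can be chosen summand by summand, it is equivalent to $\|\cdot\|$ with constants independent of the dimension. Put

$$\mathcal C_\alpha=\{\mathbf z:|\mathbf z_F|<\alpha|\mathbf z_E|\}.$$

We consider objectives and trial points that satisfy, for $\|\mathbf z\|\le\varrho$ and $\tau\le\bar\tau$,

$$\begin{gathered}|f(\mathbf z)-f(\mathbf 0)-\tfrac12\mathbf z^{\rm T}\mathbf B\mathbf z|\le\eta\|\mathbf z\|^2,\qquad \big|\|\mathbf g_b\|-\|\mathbf P_b\mathbf B\mathbf z\|\big|\le\eta\|\mathbf z\|,\\ \|\mathbf z^+-(\mathbf z-\tau\mathbf P_b\mathbf B\mathbf z)\|\le\eta\|\mathbf z\|.\end{gathered} \tag{A.3}$$

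**Lemma A.2** *Let $1$ be a trial step. Suppose that at each of $\mathbf g^0,\dots,\mathbf g^3$ the active block gradient is nonzero, the step of the cycle has $\tau\rho_b<\theta_b$, and the next larger trial step, if any, has $\tau\rho_b>\theta_b$. Then there are $\alpha,c_0,c,\eta>0$, the same for all admissible $\mathbf B$, with the following property. Under (A.3), every run started in $\mathcal C_\alpha$ with $\|\mathbf z\|\le c\varrho$ repeats the cycle forever and converges linearly to $\mathbf 0$. Its active block gradients satisfy $\|\mathbf g_b\|\ge c_0\|\mathbf z\|$. The constants $\alpha$ and $c_0$ can be taken the same for all $\bar\tau\ge1/\gamma$.*

*Proof.* For $\mathbf z\in E$, the gradient in each copy of $\mathbf B_1$ is a multiple of $\mathbf g^0$, and all other components vanish. The curvatures along the cycle are therefore those of (A.2), and the active gradient norms are fixed multiples of $\|\mathbf z\|$.

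All the linear maps involved are uniformly bounded. Thus the assumed inequalities and the gradient bounds hold with a uniform margin on $\mathcal C_\alpha$ when $\alpha$ is small. By (A.1), rejection of one step implies rejection of all larger ones, so this choice does not involve their number.

Each inspected value of (A.1) is now bounded away from zero by a multiple of $\|\mathbf z\|^2$. Condition (A.3) changes it by $O(\eta)\|\mathbf z\|^2$. For small $\eta$, the same four steps are accepted, and the resulting point $\mathbf z'$ satisfies

$$|\mathbf z'_E|=\{\mu+O(\eta)\}|\mathbf z_E|,\qquad |\mathbf z'_F|\le\{\mu'\alpha+O(\eta)\}|\mathbf z_E|.$$

Hence $\mathbf z'\in\mathcal C_\alpha$, and induction completes the proof. $\square$

We now prove Theorem 1. Multiplying $f$ by $\bar\tau$, we may take $\bar\tau=1$. The assumption on $f$ implies (A.3) with the matrix $\mathbf B^{\oplus N}$.

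*Choice of $\mathbf B$.* Choose $c_2\in(0,1)$ so that $\theta_2<\omega<\theta_2/\gamma$, which is possible because $1<\theta_2<2$. As $c_1\to0$, the four curvatures in (A.2) tend to $1,\omega,1,1$, and the active block gradients are nonzero. Fix $c_1$ small enough for Lemma A.2 to apply, with $\mathcal I=[1,1+\mu/2]$. Choose $\kappa>0$ with

$$\frac{\kappa(\omega-\theta_2)}{\gamma^2}<\theta_2-1<\frac{\kappa(\omega-\theta_2)}{\gamma^2}\{1+(\gamma^{-1}-1)^2\}. \tag{A.4}$$

Set

$$\mathbf B=\mathbf B_1^{\oplus k_1}\oplus\mathbf B_2\oplus\mathbf B_3^{\oplus k_2}\oplus(1+\varepsilon)\mathbf I_{k_3},\qquad k_3=\lceil\varepsilon^{-3}\rceil,\quad k_2=\lceil\kappa k_3\rceil,$$

with the last summand in block 2. We take $k_1$ large, then $\varepsilon$ small, and finally $\eta$ small. For a random point, the *mean curvature* is the ratio of the expected numerator and expected denominator of $\rho_b$.

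*Part (i).* Start the quadratic with Hessian $\mathbf B$ from a standard normal vector. Prescribe three iterations, with unit steps in block 1 and steps $1,\gamma,1$ in block 2.

For $\mathbf B_1$, the first iteration maps the gradient space onto $V$, since its block 1 map is invertible and its block 2 map has rank two. By (A.2), the block 1 gradient of $\mathbf B_1$ has positive variance at each of the three iterations. The block 1 curvatures of $\mathbf B_1$ and $\mathbf B_3$ are below $\theta_1$. Thus, for large $k_1$, all three block 1 mean curvatures are below $\theta_1$, whatever $k_2$ is.

In block 2, the contributions to the expected squared gradient are as follows. Those of $\mathbf B_1$ and $\mathbf B_2$ remain bounded as $\varepsilon\to0$.

| Iteration | Copies of $\mathbf B_3$, curvature $\omega$ | Last summand, curvature $1+\varepsilon$ |
|---|---|---|
| 1 | $k_2/\gamma^2$ | $k_3(1+\varepsilon)^2$ |
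| 2 | $k_2(\gamma^{-1}-1)^2/\gamma^2$ | of order $\varepsilon^{-1}$ |
| 3 | $0$ | of order $\varepsilon^{-1}$ |

The first mean curvature has a limit below $\theta_2$, by (A.4). The second tends to $\omega$ and the third to $1$. So the mean curvatures strictly select the prescribed steps.

After these iterations, the $\mathbf B_1$ components lie in $E$ and have positive variance, which does not depend on $\varepsilon$. The $\mathbf B_2$ and $\mathbf B_3$ components vanish. The last summand has expected squared norm $O(k_3\varepsilon^4)=O(\varepsilon)$. Thus $\mathbb E|\mathbf z_F|^2<(\alpha/2)^2\,\mathbb E|\mathbf z_E|^2$ for small $\varepsilon$.

For $\mathbf B^{\oplus N}$, each of the finitely many quadratic forms just used is a sum of $N$ independent, identically distributed subexponential variables. Bernstein's inequality shows that, with probability at least $1-Ce^{-cN}$, all these strict inequalities hold with margins proportional to the squared initial norm. This event is invariant under scaling, so it has the same probability for a uniform point on a sphere.

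For small $\eta$, the run on $f$ therefore accepts the same six steps and enters $\mathcal C_\alpha$. Lemma A.2 proves (i).

*Part (ii).* Consider the quadratic run with noise, unit steps in block 1, and steps $1,\gamma,1,\gamma,\dots$ in block 2. Products of consecutive step matrices decay geometrically in their length, because the cycle has spectral radius $\mu<1$. Measure the state in units of $\sigma/\sqrt N$. Its covariance is then bounded uniformly in time.

Before a unit step in block 2, the block 2 gradient of a copy of $\mathbf B_3$ has variance $\gamma^{-2}$. Each gradient coordinate of the last summand has variance at least one. Before a step $\gamma$, these variances are $\gamma^{-2}\{1+(\gamma^{-1}-1)^2\}$ and $1+O(\varepsilon)$. By (A.4), the mean curvature lies alternately below and above $\theta_2$, and it never exceeds $\omega<\theta_2/\gamma$. In block 1, the copies of $\mathbf B_3$ dominate and the mean curvature tends to one as $\varepsilon\to0$. All margins are uniform in time.

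Apply Bernstein's inequality and a union bound over $e^{cN}$ iterations, with $c$ small. With probability at least $1-Ce^{-cN}$, the quadratic run has norm $O(\sigma)$ throughout, and every test selects the prescribed step with a margin of order $\sigma^2$.

Run the method on $f$ with the same noise. As long as the steps agree, geometric decay and (A.3) bound the distance between the two runs by $O(\eta\sigma)$, uniformly in time. For small $\eta$ the next step therefore agrees too. Induction proves (ii). $\square$

## Appendix B: Proof of Theorem 2

We first study a reference problem of fixed dimension, and then realize it in a regression model.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. For small $\zeta>0$ and $\iota\ge0$, put

$$\mathbf u=\frac{(1,\zeta,0)^{\rm T}}{\sqrt{1+\zeta^2}},\qquad \boldsymbol\Sigma_0=\mathbf I+\tfrac13\mathbf u\mathbf u^{\rm T},\qquad \mathbf m_0=\mathbf 0.$$

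For $k=1,\dots,5$, put $\boldsymbol\Sigma_k=\boldsymbol\Delta_k+\kappa_k\mathbf m_k\mathbf m_k^{\rm T}$, with the following values.

| $k$ | $\mathbf m_k^{\rm T}$ | $\boldsymbol\Delta_k$ | $\kappa_k$ |
|---|---|---|---|
| 1 | $(1/\sqrt2,0,\sqrt7)$ | $\mathrm{diag}(1/2,13/9,0)$ | $1$ |
| 2 | $(1/\sqrt2,0,-\sqrt7)$ | $\mathrm{diag}(1/2,13/9,0)$ | $1$ |
| 3 | $-(0,2/3,\iota)$ | $\mathrm{diag}(1,1,0)$ | $\iota^3$ |
| 4 | $-(0,1/2,\iota)$ | $\mathrm{diag}(9/4,1,0)$ | $\iota^3$ |
| 5 | $-(0,0,3)$ | $\mathrm{diag}(1,1,0)$ | $\iota^3$ |

For $\mathbf d\in\mathbb R^3$ and a unit vector $\mathbf a=(a_0,\dots,a_5)^{\rm T}$, define

$$L^\iota(\mathbf d,\mathbf a)=\sum_{k=0}^5\big(\tfrac12a_k^2\,\mathbf d^{\rm T}\boldsymbol\Sigma_k\mathbf d-a_k\mathbf m_k^{\rm T}\mathbf d\big).$$

Put $\mathbf a^\circ=(1,0,0,0,0,0)^{\rm T}$ and $\mathbf a^*=(0,1,1,0,0,0)^{\rm T}/\sqrt2$. The Euclidean gradient of $L^0$ vanishes at $(\mathbf e_1,\mathbf a^*)$. The second derivatives there are

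$$\nabla^2_{\mathbf d\mathbf d}=\mathrm{diag}(1,\tfrac{13}9,7),\qquad \nabla^2_{\mathbf a\mathbf a}=\mathrm{diag}_k\{(\boldsymbol\Sigma_k)_{11}\},\qquad \nabla^2_{\mathbf d a_k}=2a_k^*\boldsymbol\Sigma_k\mathbf e_1-\mathbf m_k.$$

On the tangent space, the Hessian is therefore the direct sum of

- $\mathbf B_1$ of (5), on $(d_2,a_3,a_4)$;
- $\mathbf B_2$ of (5), on $(d_3,a_5)$;
- the scalar $1$, on $d_1$;
- two scalars in $[1,4/3]$, on $a_0$ and $(a_1-a_2)/\sqrt2$.

This matrix is admissible with $\mathcal I=[1,9/4]$, because $|(1-x)(1-x/2)|\le5/32<1/6$ on that interval. By Table 1, Lemma A.2 applies for $\epsilon_1,\epsilon_2\le1/4$ whenever $\bar\tau\ge2$ is a power of two.

The sample criterion will have the form

$$L(\mathbf d,\mathbf a)=\tfrac12\sum_{j,l=1}^3d_jd_l\,\mathbf a^{\rm T}\mathbf S_{jl}\mathbf a-\mathbf d^{\rm T}\mathbf M\mathbf a,\qquad \mathbf a\in\mathbb R^K,\ \|\mathbf a\|=1, \tag{B.1}$$

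with symmetric matrices $\mathbf S_{jl}=\mathbf S_{lj}$. Write $\mathbf S^\iota_{jl}$ and $\mathbf M^\iota$ for the coefficients of $L^\iota$. We require, for some $K\times6$ orthonormal matrix $\mathbf J$,

$$\begin{gathered}\|\mathbf S_{jl}\mathbf J-\mathbf J\mathbf S^0_{jl}\|\le\eta,\qquad \|\mathbf M-\mathbf M^0\mathbf J^{\rm T}\|\le\eta,\\ \|\mathbf S_{jl}\|\le10,\qquad (1-\eta)\mathbf I\preceq\mathbf S_{11}\preceq(\tfrac94+\eta)\mathbf I.\end{gathered} \tag{B.2}$$

Fix a $3\times3$ orthogonal matrix $\mathbf O$ with no zero entry.

**Lemma B.1** *Let $\mathcal W\subset\mathbb R^3$ be a compact set on which the first coordinate does not vanish. There are a negative power of two $\varsigma$ and $\eta>0$ such that the following holds for $\zeta=\varsigma^{3/2}$ and every $K$. Assume (B.2) and $\lambda\le\eta$. Add to $L$ a nonnegative multiple of $G(\varsigma\mathbf O\mathbf d)$ whose supremum is at most $\eta$. Run Algorithm I from $(\mathbf w/\varsigma,\mathbf J\mathbf a^\circ)$, where $\mathbf w\in\mathcal W$, beginning each search at a power of two above $1/\eta$. Then the run converges linearly to a nondegenerate strict saddle. For every $k\ge1$, the angle between $\mathbf d^{(k)}$ and the line $\mathbb R\mathbf e_3$ is at least $\pi/4$.*

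*Proof.* *Step 1: the run near the saddle.* The neighborhood and the angle found in this step do not depend on $K$ or $\varsigma$.

Represent the sphere as a graph over its tangent space at $\mathbf J\mathbf a^*$. By (B.2), the gradient of $L$ at $(\mathbf e_1,\mathbf J\mathbf a^*)$ is $O(\eta)$, and the Hessian is within $O(\eta)$ of an admissible matrix $\mathbf B$. The additional summand comes from the compression of $\mathbf S_{11}$ to the orthogonal complement of the range of $\mathbf J$.

The inverse of $\mathbf B$ and the third derivatives of $L$ near this point are uniformly bounded. The contraction mapping theorem gives a nondegenerate strict saddle within distance $O(\eta)$. Let $\mathbf z$ denote displacement from it. Since normalization agrees with a tangent move to first order, (A.3) holds for bounded trial steps, with error $O(\eta+\varrho)$.

We next exclude large trial steps. Near the saddle, $L$ is a quadratic in each block separately, with Hessian at least $\frac12\mathbf I$ on the ambient Euclidean space. The identity

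$$\mathbf a^{\rm T}\nabla_{\mathbf a}L=\mathbf d^{\rm T}\nabla_{\mathbf d}L \tag{B.3}$$

shows that both Euclidean gradients vanish at the saddle. Hence any move in one block that does not increase $L$ has length $O(\|\mathbf z\|)$. A gradient trial step moves $\mathbf d$ by $\tau\|\mathbf g_1\|$, or $\mathbf a$ through the angle $\arctan(\tau\|\mathbf g_2\|)$. When $\|\mathbf g_b\|\ge c_0\|\mathbf z\|$ and $\mathbf z$ is small, all steps above a constant $\bar\tau$ are therefore rejected.

The penalty has no effect here. All coordinates of $\mathbf O\mathbf d$ are bounded away from zero near the saddle. The proximal map either leaves such a coordinate unchanged or returns a value of size at most $3.7\lambda/\varsigma$. In the second case, $L$ increases by a fixed amount and the trial is rejected. Moreover, comparison with the unthresholded point shows that

$$\text{the proximal map moves its argument by at most }\sqrt{2\tau\eta}. \tag{B.4}$$

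So it is the identity for $\tau\le\bar\tau$ and small $\eta$, and the penalty is constant. Lemma A.2 now applies.

Suppose that $\mathbf z$ is small and nearly parallel to the $d_2$ axis, and that block 2 is about to be updated. On that axis, the gradient for $\mathbf B_1$ is proportional to $(13/9,2/3,1/2)$, with block 2 curvature $29/20$. The search strictly selects step one, which gives

$$(3/4,0,-5/8)=\mathbf g^0.$$

Thus the run enters $\mathcal C_\alpha$ and converges to the saddle, provided that $\|\mathbf z\|$ and its angle with the axis are below fixed positive constants.

*Step 2: reaching the axis.* Consider the unpenalized run on $L^0$ from $(\mathbf w/\varsigma,\mathbf a^\circ)$, as $\varsigma\to0$. All estimates are uniform on $\mathcal W$.

In the first $\mathbf d$ update, the curvature lies in $[1,4/3]$, so step one is strictly selected. It gives

$$\mathbf d^{(1)}=(\mathbf I-\boldsymbol\Sigma_0)\mathbf w/\varsigma=R\mathbf u,\qquad |R|\asymp\varsigma^{-1}.$$

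Assume $R>0$. The other sign leads in the same way to the saddle $(-\mathbf e_1,-\mathbf a^*)$.

In the first $\mathbf a$ update, the projected gradient is $-R\,\mathbf M^{0\rm T}\mathbf u=-R\{\mathbf a^*+O(\zeta)\}$. Every step $\tau\ge1/2$ gives a point

$$\mathbf a^{(1)}=\mathbf a^*+O(\varsigma),\qquad a^{(1)}_1=a^{(1)}_2. \tag{B.5}$$

At such a point, $L^0$ has fallen from $\frac23R^2$ to $\{\frac12+o(1)\}R^2$. Step $1/2$ requires a decrease of at most $\{\frac18+o(1)\}R^2$, so it passes strictly. The accepted step is therefore at least $1/2$, and (B.5) holds.

In the second $\mathbf d$ update, (B.5) gives

$$\sum_k(a_k^{(1)})^2\boldsymbol\Sigma_k=\mathrm{diag}(1,\tfrac{13}9,7)+O(\varsigma^2),\qquad \mathbf M^0\mathbf a^{(1)}=\mathbf e_1+O(\varsigma).$$

The gradient is $R\{\mathbf e_1+o(1)\}$, so step one is strictly selected, and

$$\mathbf d^{(2)}=\mathbf e_1-\tfrac49R\zeta\,\mathbf e_2+O(\varsigma).$$

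Since $R\zeta\asymp\varsigma^{1/2}$, the displacement from the saddle tends to zero and its direction tends to the $d_2$ axis. Fix $\varsigma$ small enough to meet the requirements of Step 1 with a margin.

*Step 3: perturbation.* Now let $\eta\to0$. By (B.2), the values and gradients of $L$ at points within $o(1)$ of $(\mathbf d,\mathbf J\mathbf a)$ differ by $o(1)$ from those induced by $L^0$. This is uniform in $K$ and for bounded $\mathbf d$.

In the two $\mathbf d$ updates, the gradient norm and the smallest Hessian eigenvalue are bounded below. Together with (B.4), this excludes all steps above a constant. The remaining tests were strict, so their outcomes do not change.

In the $\mathbf a$ update, step $1/2$ still passes. The normalized trial point depends continuously on the gradient, uniformly over $\tau\ge1/2$. The perturbed run therefore reaches the region found in Step 1. Finally, $\mathbf d^{(1)}$ is nearly parallel to $\mathbf u$ and later iterates are near $\pm\mathbf e_1$, which proves the claim about angles. $\square$

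**Lemma B.2** *For small $\iota>0$, the function $\Phi(\mathbf d)=\min_{\mathbf a\in\mathbb R^6}L^\iota(\mathbf d,\mathbf a)$ on the projective plane has a nondegenerate minimum at $\mathbf e_3$. All its other critical points are strict saddles.*

*Proof.* We have

$$\Phi(\mathbf d)=-\frac12\sum_{k=1}^5\frac{(\mathbf m_k^{\rm T}\mathbf d)^2}{\mathbf d^{\rm T}\boldsymbol\Sigma_k\mathbf d}=\Phi(\mathbf e_3)+\frac12\sum_{k=1}^5\frac{\mathbf d^{\rm T}\boldsymbol\Delta_k\mathbf d}{\kappa_k\,\mathbf d^{\rm T}\boldsymbol\Sigma_k\mathbf d}.$$

The second expression proves the first claim.

Any other point has the form $\mathbf d'+x\mathbf e_3$, with $\mathbf d'\perp\mathbf e_3$ of unit length. Put $h_k=\mathbf d'^{\rm T}\boldsymbol\Delta_k\mathbf d'$ and $y=\mathbf m_k^{\rm T}\mathbf d$. The $k$-th term of the first expression is $\varphi_k(y)=-y^2/\{2(h_k+\kappa_ky^2)\}$, and

$$\varphi_k''(y)=\frac{h_k(3\kappa_ky^2-h_k)}{(h_k+\kappa_ky^2)^3}\le\frac1{4h_k}.$$

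For $|x|>1/\iota$, every term has a negative derivative with respect to $|x|$, so the point is not critical.

For $|x|\le1/\iota$, we have $\kappa_ky^2=O(\iota)$ when $k\ge3$. Terms 1 and 2 together contribute at most $7$ to $\partial_x^2\Phi$, since $h_1,h_2\ge1/2$. Terms 3 and 4 contribute negatively, and term 5 contributes $-9+O(\iota)$. Thus $\partial_x^2\Phi<0$. $\square$

We now prove Theorem 2.

*The model.* Choose $\mathcal W$ so that $\mathbf O^{\rm T}\mathbf D^{(0)}\in\mathcal W$ with probability at least $1-\delta/2$. Take $\varsigma$ and $\eta$ from Lemma B.1. Then take $\iota>0$ much smaller than $\eta$, and small enough for Lemma B.2.

Let $I_1,\dots,I_5$ be disjoint closed intervals in $(0,1)$ of small length $\ell$, and put $\phi_k=\ell^{-1/2}1_{I_k}$. Consider the matrix function equal to $\boldsymbol\Sigma_k$ on $I_k$ and to $\boldsymbol\Sigma_0$ elsewhere, and the scalar function $\sum_{k\ge1}\phi_k/(\kappa_km_{k3})$. Convolve both with a narrow smooth probability kernel to obtain $\boldsymbol\Sigma(t)$ and $\psi(t)$.

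Each $\boldsymbol\Sigma(t)$ is a convex combination of the positive definite matrices $\boldsymbol\Sigma_k$, and $1\le\Sigma_{11}(t)\le9/4$. Since $\boldsymbol\Sigma_k\mathbf e_3=\kappa_km_{k3}\mathbf m_k$ for $k\geq1$, as the kernel narrows we have

$$\boldsymbol\Sigma\mathbf e_3\psi\to\sum_{k=1}^5\mathbf m_k\phi_k,\qquad(\boldsymbol\Sigma-\boldsymbol\Sigma_k)\phi_k\to\mathbf 0\qquad\text{in }L_2. \tag{B.6}$$

Give $T$ the density $f_T=\nu(\mathbf O\boldsymbol\Sigma\mathbf O^{\rm T})_{11}$, where $\nu$ is a normalizing constant. Let $\boldsymbol\Gamma(t)$ be the lower Cholesky factor of $\nu\mathbf O\boldsymbol\Sigma(t)\mathbf O^{\rm T}/f_T(t)$. With independent random signs $\xi_1,\xi_2$ and an independent standard normal error $E$, set

$$\mathbf X=\boldsymbol\Gamma(T)(1,\xi_1,\xi_2)^{\rm T},\qquad \mathbf F_0=\varsigma\mathbf O\mathbf e_3\psi,\qquad Y=\mathbf X^{\rm T}\mathbf F_0(T)+E.$$

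The first covariate equals one. This is model (1) with $r=1$ and three relevant covariates, and (C1)–(C5) hold.

*The sample criterion.* Let $\mathcal S$ consist of those $n$ for which $\chi_n=2n\nu/2^{j_n}\in[1,1+\eta']$ for some integer $j_n$, where $\eta'$ is much smaller than $\eta$. This set has positive lower density.

Substitute $\mathbf D=\varsigma\mathbf O\mathbf d$ and divide the criterion by $2^{j_n}\varsigma^2$. Up to a constant, $H$ takes the form (B.1), with

$$\mathbf S_{jl}=\frac{\chi_n}{n\nu}\sum_i(\mathbf O^{\rm T}\mathbf X_i)_j(\mathbf O^{\rm T}\mathbf X_i)_l\,\mathbf b(T_i)\mathbf b(T_i)^{\rm T},\qquad \mathbf M=\frac{\chi_n}{n\nu\varsigma}\sum_iY_i\mathbf O^{\rm T}\mathbf X_i\mathbf b(T_i)^{\rm T}.$$

The searches now begin at $2^{j_n-1}$ and $2^{j_n-1}\varsigma^2$, which are powers of two tending to infinity. The acceptance tests keep their form, and the rescaled penalty is $O(\lambda^2)$.

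The spline basis satisfies the standard bound $\sup_t\|\mathbf b(t)\|^2\le CK$. The matrix Bernstein inequality (Tropp, 2012) and a variance calculation give

$$\Big\|\mathbf S_{jl}-\chi_n\int\Sigma_{jl}\mathbf b\mathbf b^{\rm T}\Big\|=O_p\Big(\sqrt{\tfrac{K\log K}n}\Big),\qquad \Big\|\mathbf M-\chi_n\int\boldsymbol\Sigma\mathbf e_3\psi\,\mathbf b^{\rm T}\Big\|=O_p\Big(\sqrt{\tfrac Kn}\Big). \tag{B.7}$$

*Part (ii).* The six vectors $\mathbf A^{(0)},\int\phi_1\mathbf b,\dots,\int\phi_5\mathbf b$ are asymptotically orthonormal, because spline projections converge in $L_2$ and $K\to\infty$. Orthonormalize them in this order to obtain $\mathbf J$.

For a narrow enough kernel, (B.6) and (B.7) give all of (B.2) with probability tending to one, apart from the first column of its first inequality. For that column, $\mathbb E\mathbf A^{(0)}\mathbf A^{(0)\rm T}=\mathbf I/K$ implies

$$\mathbb E\int\|\boldsymbol\Sigma(t)-\boldsymbol\Sigma_0\|^2\{\mathbf b(t)^{\rm T}\mathbf A^{(0)}\}^2\,dt\le C\ell.$$

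By Markov's inequality, it fails with probability at most $C\ell/\eta^2+o(1)$. Choose $\ell$, before the kernel, so that $C\ell/\eta^2\le\delta/2$.

Lemma B.1 now applies with probability at least $1-\delta-o(1)$. The values of $\mathbf F^{(k)}$ lie on the line spanned by $\mathbf O\mathbf d^{(k)}$, and those of $\mathbf F_0$ on the line spanned by $\mathbf O\mathbf e_3$. The bound on the angle gives (4).

*Part (i).* By (B.7), the block matrix $(\mathbf S_{jl})$ has eigenvalues bounded below by a positive constant depending on $\iota$, with probability tending to one. With $\mathbf S(\mathbf d)=\sum d_jd_l\mathbf S_{jl}$, the sample profile is

$$\Phi_n(\mathbf d)=-\tfrac12\mathbf d^{\rm T}\mathbf M\mathbf S(\mathbf d)^{-1}\mathbf M^{\rm T}\mathbf d.$$

Its first two derivatives are sums of products of $\mathbf M$, $\mathbf S_{jl}$ and $\mathbf S(\mathbf d)^{-1}$. By (B.6) and (B.7), after removal of the factor $\chi_n$, these matrices act on the vectors $\int\phi_k\mathbf b$ as the coefficients of $L^\iota$ do, up to arbitrarily small errors. The rows of $\mathbf M$ lie in the span of those vectors up to the same errors. So a sufficiently narrow kernel makes $\Phi_n/\chi_n$ as close to $\Phi$ in $C^2$ as we wish, with probability tending to one.

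Lemma B.2, compactness and strong convexity near $\mathbf e_3$ then show that $\Phi_n$ has exactly one critical point that is not a strict saddle. This point is its global minimizer.

By (B.3), a critical point of $L$ with $\mathbf d\ne\mathbf 0$ minimizes $L(\mathbf d,\cdot)$ over $\mathbb R^K$, and $\mathbf d$ is critical for $\Phi_n$. A curve of negative curvature for $\Phi_n$ lifts to one for $L$, by taking the minimizing $\mathbf a$ and rescaling the pair. At a critical point with $\mathbf d=\mathbf 0$, we have $\mathbf M\mathbf a=\mathbf 0$ and $\mathbf M\ne\mathbf 0$. The Hessian then has a zero $\mathbf a$ block and a nonzero mixed block, so it is indefinite.

Finally, $L$ is a strongly convex quadratic in $\mathbf d\mathbf a^{\rm T}$. At the feasible matrix $\mathbf e_3\int\psi\mathbf b^{\rm T}$, its gradient has norm $O_p(\sqrt{K/n}+K^{-m})$, by a variance calculation and spline approximation of the smooth function $\psi$. The global minimizer has no larger value, so it lies within a distance of the same order. This proves (i). $\square$

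## Appendix C: Proof of Theorem 3

With two blocks, constant step-sizes cannot stabilize a saddle, however large they are. The substitution used below comes from the theory of successive over-relaxation (Young, 1954).

**Lemma C.1** *If the symmetric matrix $\mathbf B$ has a negative eigenvalue, then $(\mathbf I-\tau_2\mathbf P_2\mathbf B)(\mathbf I-\tau_1\mathbf P_1\mathbf B)$ has an eigenvalue greater than one for all $\tau_1,\tau_2>0$.*

*Proof.* The symmetric matrix

$$\begin{pmatrix}\mathbf B_{11}+(v^2-1)\mathbf I/\tau_1&v\mathbf B_{12}\\v\mathbf B_{21}&\mathbf B_{22}+(v^2-1)\mathbf I/\tau_2\end{pmatrix}$$

has a negative eigenvalue at $v=1$ and is positive definite for large $v$. Hence it has a null vector $(\mathbf x,\mathbf y)$ for some $v>1$. Substitution shows that $(\mathbf x,v\mathbf y)$ is an eigenvector of the product with eigenvalue $v^2$. $\square$

We also use Theorems 2 and 6 of Muşat and Boumal (2025). Suppose that a $C^1$ self-map of a manifold has an invertible differential almost everywhere. Then preimages of null sets are null. Moreover, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set.

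The spanning assumption makes the sublevel sets of $H$ compact. Every sufficiently small step passes the test on such a set. Thus the steps of Algorithm II are bounded below, and they are eventually constant.

The acceptance tests and Lipschitz continuity of the gradient give

$$H(\mathbf z_k)-H(\mathbf z_{k+1})\ge c(\|\mathbf g_1\|^2+\|\mathbf g_2\|^2)\ge c'\|\mathrm{grad}\,H(\mathbf z_k)\|\,\|\mathbf z_{k+1}-\mathbf z_k\|.$$

Let $H^*$ be the limiting value. Near an accumulation point, the Łojasiewicz inequality for analytic functions gives $\|\mathrm{grad}\,H\|\ge c|H-H^*|^{\vartheta}$ for some $\vartheta<1$. Consequently,

$$\|\mathbf z_{k+1}-\mathbf z_k\|\le C\big[\{H(\mathbf z_k)-H^*\}^{1-\vartheta}-\{H(\mathbf z_{k+1})-H^*\}^{1-\vartheta}\big].$$

As in Absil et al. (2005), telescoping shows that the run eventually stays in that neighborhood and converges. Its limit is critical.

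For a fixed step, each block update is analytic. The $\mathbf A$ update has Jacobian determinant one at $\mathbf D=\mathbf 0$. The $\mathbf D$ update has determinant $\det(\mathbf I-\tau\nabla^2_{\mathbf D\mathbf D}H)$. Fix a point in each connected component of the manifold, and exclude the countably many $\bar\tau_1$ for which some trial step makes this determinant zero at one of them. By analyticity, every update then has an invertible differential almost everywhere.

For each pair of final steps, Lemma C.1 and the cited theorems show that only a null set converges to a strict saddle. There are countably many such pairs and countably many finite sequences of earlier steps. The union of the corresponding preimages is null. $\square$
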